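# Optimal Sketches for Three-Way Similarities with Imperfectly Shared Random Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

Minwise hashing estimates the resemblance of three sets from a few bits per set, provided that exactly the same random permutations are applied to all three. This paper determines what is possible when the seeds are only correlated, and come from independent samples of an arbitrary finite joint distribution. For three sets in a universe of size $D$, and sketches of $k$ bits with $k$ at most a small multiple of $D$, the optimal worst-case mean square error for the normalized intersection size is $D^{-1}(D/k)^{\tau+o(1)}$, capped at a constant. We give a formula for $\tau$ and show that coordinated sampling or non-Gaussian random projections always attain it. A small constant accuracy for the resemblance costs $D^{1-1/\tau+o(1)}$ bits. For example, if every party's seed bits are flipped independently with probability $q<1/2$, the size exponent is $\min\{8q(1-q)/3,\,1/2\}$, and the optimal method switches from sampling to projections at $q=1/4$. The formula extends to any fixed number of sets when the seeds do not split into independent groups. For quantum sketches without shared entanglement, we find the exponent for every finite seed distribution and every fixed number of sets.

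## 1 Introduction

Multi-way set intersections arise in query optimization, word association and duplicate detection. Li, König and Gui [18] showed that $b$-bit minwise hashing estimates 3-way resemblance with storage that does not depend on the size of the universe. Their estimator uses a resource that the storage count omits: whoever hashes the three sets must hold identical random permutations. If the sets are summarized by different parties, this assumption can fail in several ways.

**Noisy seeds** Each party reads a common physical signal, with independent errors.

**Partial agreements** Each pair of parties holds a key, but no key is known to all.

**No agreement** Each party has only its own coins.

A seed fixed in advance does not help if the guarantee must hold for every input, since the input may depend on that seed. We ask for the best possible sketch in all such situations.

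### 1.1 Sampling and Random Projections

Two families of methods are compared in [18]. Minwise hashing [8] is a form of **coordinated sampling** and extends to any number of sets. Gaussian **random projections** have a joint law determined by the pairwise inner products, and [18] sets them aside for this reason. Projections with suitably correlated non-Gaussian entries do carry multi-way information, at the price of a large variance [2, 11].

With identical seeds, sampling wins this comparison. We show that it loses when the correlation between the seeds is weak but present. For three sets, no other method has a better error exponent than the better of these two.

### 1.2 Prior Work on Imperfectly Shared Randomness

With a common seed, lower bounds for intersection sketches were proved by Pagh, Stöckel and Woodruff [23]. With private coins only, even testing equality needs $\Omega(\sqrt D)$ bits [22, 4]; see [14] for many parties.

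For *two* parties, much weaker resources replace a common seed. Any correlation suffices for equality [5], correlated projections estimate inner products [9], and $O(\log D)$ qubits simulate any constant-size protocol with a common seed [24]. Bavarian, Gavinsky and Ito [5] also measure a two-party source by how well it supports coordinated sampling, and relate this to hypercontractivity. They show that sampling is nearly optimal for a problem over large alphabets.

The closest work is by Gavinsky, Ito and Wang [15]. They study an $m$-party Gap-Parity problem, which reduces to estimating an $m$-way intersection. They prove that it needs $\Omega(D^{1-t/m})$ qubits when every $t\ge2$ parties share a seed, and $\Omega(D^{1-2/m})$ qubits when nothing is shared. Thus it is already known that three parties behave differently from two. Later work [17, 19] compares quantum messages and shared randomness for other multi-party tasks. To our knowledge, the optimal error for general seed distributions has not been determined, even for three noisy copies of one string.

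### 1.3 Notation

Fix $m\ge2$. Party $j\in[m]$ holds $S_j\subseteq\Omega$, where $|\Omega|=D$. As in [18], put

$$s=\frac{|S_1\cap\dots\cap S_m|}{D},\qquad R=\frac{|S_1\cap\dots\cap S_m|}{|S_1\cup\dots\cup S_m|}.$$

- A **source** is a distribution $P$ on a product of $m$ finite alphabets. A scheme draws any finite number of independent samples from $P$. The seed $\omega_j$ of party $j$ consists of their $j$-th symbols. Each party also has private coins.
- Each party sends one sketch of $k$ bits to an estimator. $V(k,D)$ is the infimum, over all schemes, of the worst-case mean square error (MSE) in estimating $s$. Bias is allowed and computation is unrestricted.
- $V_Q(k,D)$ is the same quantity for sketches of $k$ qubits, with no shared entanglement.
- $P$ is **connected** if the parties cannot be split into two nonempty groups with independent symbols. A party is **isolated** if its symbol is independent of the tuple of all the others.
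- $P$ has a **common part** if some nonconstant random variable is a function of each party's symbol.

Write $Q_j$ for the $j$-th marginal of $Q$, $\mathrm{KL}$ for relative entropy in nats, and $|w|=\sum_jw_j$. The *hypercontractivity ribbon* of $P$ (see [6]) is

$$W=\Big\{w\in[0,1]^m:\ \sum_jw_j\,\mathrm{KL}(Q_j\|P_j)\le \mathrm{KL}(Q\|P)\ \text{ for all }Q\ll P\Big\}.$$

This set is compact and convex, contains the unit vectors $e_j$, and is closed under decreasing coordinates. Define

$$\rho(y)=\max_{w\in W}\langle w,y\rangle,\qquad \rho=\rho(1,\dots,1)\in[1,m].$$

### 1.4 Main Contributions

- We determine the optimal error exponent for three sets and every source. The same formula covers $m$ sets if the source is connected or has an isolated party (Theorem 1).
- We determine the quantum exponent for every $m$ and every source (Theorem 2). For three parties with nothing shared, a small constant accuracy costs $D^{1/2+o(1)}$ qubits. The lower bound implied by [15] is $\Omega(D^{1/3})$.
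- We transfer both results to resemblance. For $m\ge3$ and small constant accuracy, constant-size sketches exist exactly when the source has a common part. Every other source forces polynomial size, even with qubits (Theorem 3).

The lower bounds hold even if the estimator can read all the seeds. The upper bounds do not need this. Alg. 1 outlines the classical procedure.

---

**Algorithm 1** Estimating a 3-way intersection with a source $P$.

---

**If $P$ is connected and $\rho\ge2$, use projections (Sec. 3.2):**

1) Divide $\Omega$ into $\Theta(k)$ blocks.
2) Each party sends one rounded random linear measurement of its set per block.
3) Multiply the three measurements in each block, sum, and rescale.

**Otherwise, use sampling (Sec. 3.1):**

1) Each party keeps an element when the seed symbols assigned to that element have a prescribed rare empirical distribution.
2) Each party sends the kept elements of its set.
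3) Count the elements in all three lists, and rescale.

---

## 2 The Optimal Error Exponents

**Theorem 1** *Suppose that $P$ is connected or has an isolated party; for $m\le3$ this covers every source. Put*

$$\tau=\begin{cases}\min\{\rho,\ m-1\}&\text{if $P$ is connected},\\ \rho&\text{if $P$ has an isolated party}.\end{cases}$$

*There is $c>0$, depending only on $m$, such that for every $\eta>0$ and $1\le k\le cD$,*

$$c\,\min\Big\{1,\ \frac1D\Big(\frac Dk\Big)^{\tau}\Big\}\ \le\ V(k,D)\ \le\ \frac{C}{D}\Big(\frac Dk\Big)^{\tau+\eta},\tag{1}$$

*where $C$ depends only on $P$ and $\eta$. If $P$ is connected and $\rho\ge m-1$, the upper bound holds with $\eta=0$.*

The remaining sources have $m\ge4$ and split into independent groups of at least two parties each. For them we prove the lower bound with exponent $\min\{\rho,m-1\}$ and the upper bound with exponent $\rho$. These match when $\rho\le m-1$.

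For $\emptyset\ne J\subsetneq[m]$, let

$$W_J=\{w\in[0,1]^m:\ w_j+w_l\le1\text{ for all }j\in J,\ l\notin J\}.$$

**Theorem 2** *For every source, (1) holds with $V_Q$ in place of $V$ and with $\tau$ replaced by*

$$\tau_Q=\min_{\emptyset\ne J\subsetneq[m]}\ \max_{w\in W\cap W_J}|w|.\tag{2}$$

Note that $1\le\tau_Q\le\min\{\rho,m-1\}$.

**Theorem 3** *There is $\varepsilon_m>0$ with the following property. Fix a source and $0<\varepsilon\le\varepsilon_m$. Consider the smallest sketch size that estimates $R$ within $\pm\varepsilon$, with probability at least $2/3$, for all nonempty sets. As $D\to\infty$:*

1. *The size is $D^{1-1/\tau+o(1)}$ bits for the sources of Theorem 1.*
2. *The size is $D^{1-1/\tau_Q+o(1)}$ qubits for every source.*
3. *For $m\ge3$, the size is $O(1)$ bits if $P$ has a common part. Otherwise it is $D^{\Omega(1)}$, even with qubits.*

For three sets and classical sketches, several special cases are worth recording. The values of $\rho$ are computed in Appendix A.

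Table 1: The cost of 3-way resemblance at small constant accuracy, up to $D^{o(1)}$ factors.

| Source | $\rho$ | An optimal method | Bits |
|---|---|---|---|
| Common seed | $1$ | sampling | $O(1)$ |
| One seed per pair | $3/2$ | sampling | $D^{1/3}$ |
| Common bits flipped with probability $q\le1/4$ | $\frac{3}{1+2(1-2q)^2}$ | sampling | $D^{8q(1-q)/3}$ |
| The same, with $1/4\le q<1/2$ | $\frac{3}{1+2(1-2q)^2}$ | projections | $D^{1/2}$ |
| Independent seeds | $3$ | sampling | $D^{2/3}$ |

For two sets, in contrast, every non-product source has $\tau=1$. Noise in the seed therefore costs a constant factor for 2-way intersections and a power of $D$ for 3-way intersections.

With independent seeds, $\tau=m$ and $\tau_Q=\lceil m/2\rceil$.

## 3 The Two Estimators

Each scheme has a small parameter $p$ and achieves MSE $O(p^{-t}/D)$ for some $t\ge1$. We may assume $D\ge p^{-t}$, since otherwise a constant estimate achieves this bound. In particular, $pD\ge1$. Estimates are clipped to $[0,1]$, so an overflow event of probability $O(1/(pD))$ does not affect the bound. Constants in the upper bounds may depend on $P$ and $\eta$.

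### 3.1 Coordinated Sampling

**Lemma 1** *Fix $y\in[0,1]^m$ and $\eta>0$. For all sufficiently small $p$, there are events $E_j$, each decided by party $j$ alone, with*

$$\Pr(E_j)\le p^{y_j},\qquad \Pr(E_1\cap\dots\cap E_m)\ge p^{\rho(y)+\eta}.$$

*Proof.* Consider the convex cone in $\mathbb R^m\times\mathbb R$ generated by $(e_j;1)$, $(-e_j;0)$, and the vectors

$$\big(\mathrm{KL}(Q_1\|P_1),\dots,\mathrm{KL}(Q_m\|P_m);\ \mathrm{KL}(Q\|P)\big),\qquad Q\ll P.$$

Its closure contains $(y;\rho(y))$. Otherwise, some functional $(y';z)\mapsto\langle w,y'\rangle-tz$ is nonpositive on the cone and positive at that point. The generators force $0\le w_j\le t$, hence $t>0$ and $w/t\in W$. This contradicts the definition of $\rho(y)$.

Thus there are finitely many distributions $Q^r$, weights $u_r>0$, and numbers $c_j\ge0$ with

$$\sum_ru_r\mathrm{KL}(Q^r_j\|P_j)+c_j\ge y_j-\frac{\eta}{4m},\qquad \sum_ru_r\mathrm{KL}(Q^r\|P)+\sum_jc_j\le\rho(y)+\frac\eta{4m}.$$

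For each $r$, take a batch of $\ell_r=\lceil u_r\ln(1/p)\rceil$ samples. Choose a possible empirical distribution $\tilde Q^r\ll P$ for this batch, tending to $Q^r$ as $p\to0$. Let $E_j$ require that party $j$ sees the empirical distribution $\tilde Q^r_j$ in every batch $r$, and that a private coin of probability $p^{c_j+\eta/(2m)}$ succeeds.

By the multinomial formula, $\ell$ samples from $P$ have a given empirical distribution $\tilde Q$ with probability $\exp(-\ell\,\mathrm{KL}(\tilde Q\|P)+O(\ln\ell))$. Applying this to the marginals gives the first claim. All the $E_j$ occur if the joint empirical distributions are the $\tilde Q^r$ and all coins succeed. This gives the second claim. ∎

Apply Lemma 1 with $y=(1,\dots,1)$, independently for each element of $\Omega$, and put $\alpha=\Pr(\bigcap_jE_j)$. Party $j$ lists the elements of $S_j$ for which $E_j$ occurs. The number of elements in all lists, divided by $\alpha D$, is unbiased for $s$. Its variance is at most $1/(\alpha D)\le p^{-\rho-\eta}/D$.

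By Chebyshev's inequality, a list exceeds $2pD$ elements with probability at most $1/(pD)$. In that case the party sends a failure symbol. The sketch has $O(pD\ln(1/p))$ bits. Taking $p$ to be a small multiple of $(k/D)/\ln(eD/k)$, and renaming $\eta$, proves the upper bound with exponent $\rho$ for every source.

### 3.2 Random Projections

We need projection entries whose full product has nonzero mean, while all partial products have mean zero. Every connected source supplies them. The roots of unity below come from Good's formula for cumulants [16].

**Lemma 2** *If $P$ is connected, the parties can locally compute bounded complex random variables $\xi_1,\dots,\xi_m$ such that*

$$E\prod_{j\in[m]}\xi_j=1,\qquad E\prod_{j\in J}\xi_j=0\quad\text{for }\emptyset\ne J\subsetneq[m].$$

*Proof.* Call $A\subseteq[m]$, with $|A|\ge2$, *active* if some functions $g_j$ of the individual symbols, $j\in A$, have a nonzero joint cumulant. Every nonempty proper $J$ splits an active set. Otherwise, the moment-cumulant formula would factor all moments across $J$ and its complement, making the two groups independent.

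For an active $A$, use $|A|$ fresh samples to form

$$\zeta^A_j=\sum_{r=1}^{|A|}z^r g_j(\text{$j$-th symbol of sample $r$}),\qquad j\in A,$$

where $z$ is a primitive $|A|$-th root of unity. The joint cumulant of the $\zeta^A_j$ over a nonempty $A'\subseteq A$ is $\sum_rz^{r|A'|}$ times that of the $g_j$. It vanishes for $A'\ne A$ and is nonzero for $A'=A$. The same therefore holds for the moment $E\prod_{j\in A'}\zeta^A_j$.

Put $\xi_j=\prod_{A\ni j}\zeta_j^A$, the product being over active sets. Moments factor over these sets, so precisely the required moments vanish. Finally, rescale $\xi_1$. ∎

Partition $\Omega$ into $N=\lceil D/L\rceil$ blocks of at most $L=\lceil1/p\rceil$ elements. Take an independent copy $(\xi_{j,i})_j$ for each $i\in\Omega$. For a block $K$, party $j$ computes

$$Y_{j,K}=L^{-1/2}\sum_{i\in K\cap S_j}\xi_{j,i}.$$

It rounds the real and imaginary parts to adjacent integers, without bias and with private coins, obtaining $\tilde Y_{j,K}$. By Lemma 2,

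$$E\Big[L^{m/2}\prod_j\tilde Y_{j,K}\Big]=|K\cap S_1\cap\dots\cap S_m|.$$

Each $Y_{j,K}$ is a normalized sum of bounded, independent, centered variables, so each of its moments is $O(1)$. By Hölder's inequality, the block estimate has second moment $O(L^m)$. Summing the real parts and dividing by $D$ gives an unbiased estimate of $s$ with variance

$$O(NL^m/D^2)=O(p^{-(m-1)}/D).$$

Write the integers in signed unary. The code lengths of different blocks are independent and have bounded second moments. Hence the total length is $O(pD)$, except with probability $O(1/(pD))$. Taking $p$ to be a small multiple of $k/D$ completes the upper bounds in Theorem 1.

## 4 The Lower Bound for Arbitrary Sketches

Let $n=\lfloor D/2^{m-1}\rfloor$. Identify part of $\Omega$ with the pairs $(i,a)$, where $i\in[n]$, $a\in\{\pm1\}^m$ and $\prod_ja_j=1$. Encode $x_j\in\{\pm1\}^n$ by $S_j=\{(i,a):a_j=x_{j,i}\}$. Counting the intersection and the union gives

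$$T(x):=\frac1n\sum_{i=1}^n\prod_{j=1}^mx_{j,i},\qquad s=\frac{n(1+T)}{2D},\qquad R=\frac{1+T}{2^m-1-(-1)^mT}.\tag{3}$$

Thus $T$ is a $2^{m+1}$-Lipschitz function of $s$, and also of $R$. All our lower bounds follow from the next statement.

**Proposition 1** *Suppose that sketches of size $1\le k\le cn$ estimate $T$ with MSE at most $\varepsilon^2$ on every input, where the estimator may read all the seeds. Then*

$$\varepsilon^2\ge c\min\{1,\ n^{-1}(n/k)^t\}.$$

*Here $c>0$ depends only on $m$, and one may take*

- *$t=\min\{\rho,m-1\}$ for classical sketches;*
- *$t=\rho$ for classical sketches, if party 1 is isolated;*
- *$t=\tau_Q$ for quantum sketches.*

We first find independent input distributions on which the bias has almost no $m$-way interaction. The estimator must then reproduce the interaction of $T$. Finally, we show that short sketches can do so only with a large variance.

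We treat both kinds of sketches together. Given its seed, party $j$ sends a density matrix $\sigma_j(x_j)$ of dimension at most $2^k$. For a classical sketch this is the diagonal matrix of message probabilities. We may assume $\hat T\in[-1,1]$ and $\varepsilon>0$. Put

$$\delta=\frac1{100m^2},\qquad \lambda=\frac{4\varepsilon}{\delta},\qquad \beta=\frac{2k}{\delta n}\le1.$$

We may also assume $2^mm\lambda\le1/4$, because otherwise $\varepsilon$ is already bounded below by a constant.

### 4.1 Choosing the Input Distribution

Let $B(x)=T(x)-E[\hat T\mid x]$, so that $|B|\le\varepsilon$. Let $U$ be uniform on $\{\pm1\}^n$.

**Lemma 3** *There is a product distribution $\nu=\nu_1\otimes\dots\otimes\nu_m$ of full support such that:*

1. $\sum_j\mathrm{KL}(\nu_j\|U)\le\delta n$.
2. $\mathrm{Var}_\nu(T)\le4m/n$.
3. *If the real functions $\varphi_j(x_j)$ have mean zero, $E\varphi_1^2\le1$, and $|\varphi_j|\le2$ for $j\ge2$, then $|E_\nu[B\varphi_1\cdots\varphi_m]|\le2^mm\lambda/n$.*

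*Proof.* Define

$$H(\nu_j)=\mathrm{KL}(\nu_j\|U)-\tfrac14\|E_{\nu_j}x_j\|^2.$$

The second term will bound the covariance at a small cost in entropy, in the spirit of Eldan's decompositions [12]. Superadditivity of relative entropy and Pinsker's inequality give $\|Ex_j\|^2\le2\,\mathrm{KL}(\nu_j\|U)$. Hence $H(\nu_j)\ge\frac12\mathrm{KL}(\nu_j\|U)$.

Let $\nu$ maximize

$$E_\nu B-\frac\lambda n\sum_jH(\nu_j)$$

over product distributions. Comparison with the uniform distribution gives item 1. The maximizer has full support because $u\ln u$ has slope $-\infty$ at zero.

Replace each $\nu_j$ by $(1+\varphi_j)\nu_j$, where $\varphi_j\ge-1$ has mean zero. Then $H(\nu_j)$ changes by a term linear in $\varphi_j$, plus

$$E[(1+\varphi_j)\ln(1+\varphi_j)]-\tfrac14\|E[x_j\varphi_j]\|^2.$$

By stationarity, the linear term cancels against $E[B\varphi_j]$ in the objective. Using maximality and $(1+u)\ln(1+u)\le u+u^2$, we obtain

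$$\sum_{|J|\ge2}E\Big[B\prod_{j\in J}\varphi_j\Big]+\frac{\lambda}{4n}\sum_j\|E[x_j\varphi_j]\|^2\le\frac\lambda n\sum_jE\varphi_j^2.\tag{4}$$

Let $\Sigma_j$ be the covariance matrix of $\nu_j$. Take $\varphi_j$ to be a small multiple of $\langle u,x_j-Ex_j\rangle$, and take the other functions to be zero. Then (4) gives $\|\Sigma_ju\|^2\le4u^\top\Sigma_ju$, so $\|\Sigma_j\|\le4$. With the other inputs fixed, $T$ is linear in $x_j$ with a coefficient vector of squared norm $1/n$. The Efron–Stein inequality now gives item 2.

For item 3, first suppose that $\varphi_1\ge-1$, $E\varphi_1^2\le1$, and $|\varphi_j|\le1$ for $j\ge2$. Multiply $\varphi_2,\dots,\varphi_m$ by signs chosen uniformly subject to a prescribed product, and average (4). Only the sets $J$ containing $\{2,\dots,m\}$ survive. Using both values of the product gives

$$\big|E[B(\varphi_1+\mathbf 1_{m\ge3})\varphi_2\cdots\varphi_m]\big|\le m\lambda/n.$$

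A general centered $\varphi_1$ with $E\varphi_1^2\le1$ is the difference of $\varphi_1^+-E\varphi_1^+$ and $\varphi_1^--E\varphi_1^-$. Both are at least $-1$ and have second moment at most 1. Subtracting and rescaling $\varphi_2,\dots,\varphi_m$ proves item 3. ∎

From now on, the inputs have law $\nu$ and are independent of the seeds.

### 4.2 The Information in One Sketch

Fix a party and its seed, and omit the index $j$. Put

$$\bar x_i=E[x_i\mid x_{<i}],\qquad d_i=x_i-\bar x_i.$$

The $d_i$ are centered and orthogonal, with $|d_i|\le2$ and $Ed_i^2=1-E\bar x_i^2$.

Work on the support of $\bar\sigma=E\sigma(x)$, in an eigenbasis with eigenvalues $\mu_1\ge\mu_2\ge\dots>0$. For a function $\varphi$, put $\Delta(\varphi)=E[\varphi(x)\sigma(x)]$. We use three Hilbert norms:

$$\|\Delta\|_{\rm row}^2=\sum_{a,b}\frac{|\Delta_{ab}|^2}{\mu_a},\qquad \|\Delta\|_{\rm col}^2=\sum_{a,b}\frac{|\Delta_{ab}|^2}{\mu_b},\qquad \|\Delta\|_*^2=\sum_{a,b}\frac{|\Delta_{ab}|^2}{\max(\mu_a,\mu_b)}.$$

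For classical sketches, all three equal the $L^2$ norm of $E[\varphi\mid\text{sketch}]$. The second claim below is a form of the random access code argument [20].

**Lemma 4** *For every complex $\varphi$, each of the three squared norms of $\Delta(\varphi)$ is at most $E|\varphi|^2$. Moreover, $\sum_i\|\Delta(d_i)\|_*^2\le2k$.*

*Proof.* For any matrix $Y$, two applications of Cauchy–Schwarz give

$$|\mathrm{tr}(Y\Delta(\varphi))|^2\le E|\varphi|^2\cdot E|\mathrm{tr}(Y\sigma(x))|^2\le E|\varphi|^2\cdot\mathrm{tr}(YY^*\bar\sigma).$$

Taking $Y=\bar\sigma^{-1}\Delta(\varphi)^*$ bounds the column norm. Replacing $\varphi$ by its conjugate bounds the row norm. The third norm is no larger than either.

Now let $\Delta=\Delta(d_i)$ and $Y_{ab}=\Delta_{ab}/\max(\mu_a,\mu_b)$. The matrix $Y$ is Hermitian. If $y$ is the result of measuring it on the sketch, then

$$E[yd_i]=\|\Delta\|_*^2,\qquad Ey^2\le\|\Delta\|_*^2.$$

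Cauchy–Schwarz, Pinsker's inequality and data processing yield

$$\|\Delta\|_*^2\le E\big(E[d_i\mid y,x_{<i}]\big)^2\le2I(x_i;y\mid x_{<i})\le2I(x_i;\text{sketch}\mid x_{<i}).$$

By the chain rule, the last mutual informations sum to $I(x;\text{sketch})\le k\ln2$. ∎

### 4.3 A Test Function

Let $F$ be the Gram matrix of the $\Delta_1(d_{1,i})$ in the norm $\|\cdot\|_*$, averaged over $\omega_1$. It is real and positive semidefinite, with trace at most $2k$. Let $\Pi$ project onto its eigenspaces with eigenvalue at most $\beta$. The kernel of $\Pi$ has dimension at most $\delta n$. Passing to such a low-information subspace is an idea used for private-coin testing in [1]. We need it only when party 1 is isolated.

Define

$$\varphi_{1,i}=\sum_{i'}\Pi_{i'i}\,d_{1,i'},\qquad \varphi_{j,i}=d_{j,i}\ \ (j\ge2),\qquad h_{j,i}(\omega_j)=\|\Delta_j(\varphi_{j,i})\|_*^2.$$

For every party $j$ and every complex vector $u$,

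$$E\Big|\sum_iu_i\varphi_{j,i}\Big|^2\le\|u\|^2.\tag{5}$$

In particular, $0\le h_{j,i}\le1$. By the choice of $\Pi$,

$$E_{\omega_1}\Big\|\sum_iu_i\Delta_1(\varphi_{1,i})\Big\|_*^2\le\beta\|u\|^2.\tag{6}$$

Let $G$ be the set of $i$ such that $Eh_{j,i}\le\beta$ for all $j$. By (6), Lemma 4 and Markov's inequality, $|G|\ge(1-m\delta)n$. Our test function is

$$\Phi=\sum_{i\in G}\prod_j\varphi_{j,i}.$$

It has mean zero and does not depend on the seeds.

**Lemma 5** $E[\hat T\Phi]\ge1/4$.

*Proof.* Put $C_j(a,i)=E[x_{j,a}\varphi_{j,i}]\in[-1,1]$. By independence,

$$E[T\Phi]=\frac1n\sum_{i\in G}\sum_{a=1}^n\prod_jC_j(a,i).$$

For one party, consider first the matrix $C(a,i)=E[x_ad_i]$. Its diagonal entries are $1-E\bar x_a^2$, and its other entries are $E[\bar x_ad_i]$. Bessel's inequality, Pinsker's inequality and item 1 of Lemma 3 give

$$\|C-\mathrm{Id}\|_F^2\le2\sum_aE\bar x_a^2\le4\delta n.$$

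For party 1, the matrix $C$ is multiplied by $\Pi$, and $\|\Pi-\mathrm{Id}\|_F^2\le\delta n$. Thus $\|C_j-\mathrm{Id}\|_F\le3\sqrt{\delta n}$ for every $j$.

Apply Cauchy–Schwarz to the first two factors of the terms with $a\ne i$. Their total absolute value is at most $9\delta n$. The terms with $a=i$ sum to at least

$$|G|-\sum_{j,i}(1-C_j(i,i))\ge(1-m\delta-3m\sqrt\delta)\,n.$$

Hence $E[T\Phi]\ge1/2$. Item 3 of Lemma 3 gives $|E[B\Phi]|\le2^mm\lambda\le1/4$. ∎

For fixed seeds $\omega$, let $(M_y)$ be the estimator's measurement, where $y$ is its output. Define

$$O=\sum_y(y-E_\nu T)M_y,\qquad Z=\sum_{i\in G}\bigotimes_j\Delta_j(\varphi_{j,i}),\qquad \bar\sigma=\bigotimes_j\bar\sigma_j.$$

Lemma 5 says that $E_\omega\mathrm{tr}(OZ)\ge1/4$. Since $O^2\preceq\sum_y(y-E_\nu T)^2M_y$, item 2 of Lemma 3 gives

$$E_\omega\mathrm{tr}(O^2\bar\sigma)\le2\varepsilon^2+8m/n.$$

Define the row and column norms on the joint space using $\bar\sigma$. They are the tensor products of the individual norms. For either norm and any matrix $Z'$, Cauchy–Schwarz gives $|\mathrm{tr}(OZ')|^2\le\mathrm{tr}(O^2\bar\sigma)\|Z'\|^2$. It therefore suffices to prove the following.

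> **(∗)** $Z$ is a sum of $O_m(1)$ seed-dependent matrices $Z'$, each with $E_\omega\|Z'\|^2\le n\beta^t$ in the row norm or in the column norm.

Indeed, (∗) implies $\varepsilon^2+1/n\ge c'/(n\beta^t)$, where $c'>0$ depends only on $m$. Since $t\ge1$, a sufficiently small $k/n$ ensures $\beta^t\le c'/2$. Then $\varepsilon^2\ge c'/(2n\beta^t)$, which is the bound in Proposition 1.

### 4.4 Combining the Parties

We use two facts. First, if Hilbert space vectors $f_i$ satisfy $\|\sum_iu_if_i\|^2\le\Lambda\|u\|^2$ for all $u$, then

$$\Big\|\sum_if_i\otimes g_i\Big\|^2\le\Lambda\sum_i\|g_i\|^2.\tag{7}$$

This follows by expanding the $g_i$ in an orthonormal basis. By (5) and Lemma 4, the vectors of any one party satisfy the hypothesis with $\Lambda=1$.

Second, for $w\in W$ and $i\in G$, Lemma 6 in Appendix A gives

$$E_\omega\prod_jh_{j,i}^{w_j}\le\beta^{|w|}.\tag{8}$$

**Any source, classical sketches** Choose $w\in W$ with $|w|=\min\{\rho,m-1\}$. For fixed seeds, partition $G$ into $G_1,\dots,G_m$ by assigning $i$ to a party $l$ with the largest $h_{l,i}$. Let $Z_l$ be the corresponding part of $Z$. Applying (7) to party $l$ gives

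$$\|Z_l\|^2\le\sum_{i\in G_l}\prod_{j\ne l}h_{j,i}\le\sum_{i\in G}\prod_jh_{j,i}^{w_j}.\tag{9}$$

The last step uses $\prod_jh_{j,i}^{1-w_j}\le h_{l,i}^{m-|w|}\le h_{l,i}$ for $i\in G_l$. Terms with $h_{l,i}=0$ contribute nothing. Now (8) proves (∗).

**An isolated party, classical sketches** Choose $w\in W$ with $|w|=\rho$. Fix $\omega_2,\dots,\omega_m$, which does not change the law of $\omega_1$. Apply (7) in the Hilbert space with squared norm $E_{\omega_1}\|\cdot\|_*^2$. By (6), we may take $\Lambda=\beta$. Then (8), applied to $(0,w_2,\dots,w_m)$, gives

$$E_\omega\|Z\|^2\le\beta\sum_{i\in G}E\prod_{j\ge2}h_{j,i}\le n\beta^{1+w_2+\dots+w_m}\le n\beta^\rho.$$

This proves the two classical cases of Proposition 1 and completes the proof of Theorem 1. ∎

## 5 Quantum Sketches

### 5.1 The Lower Bound

Write $\Delta=\Delta^++\Delta^-$, where $\Delta^+$ keeps the entries with $a\le b$. Since the eigenvalues are in decreasing order,

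$$\|\Delta^+\|_{\rm row}\le\|\Delta\|_*,\qquad\|\Delta^-\|_{\rm col}\le\|\Delta\|_*.$$

Deleting entries increases neither norm. Each triangular part therefore still satisfies the hypothesis of (7) with $\Lambda=1$, in both norms. Expand $Z=\sum_{J\subseteq[m]}Z_J$, where $Z_J$ uses $\Delta^+$ for the parties in $J$ and $\Delta^-$ for the others.

For $J=[m]$, the argument of (9) applies in the row norm. For $J=\emptyset$, it applies in the column norm. Both give the exponent $\min\{\rho,m-1\}\ge\tau_Q$.

For any other $J$, split $G$ according to whether $\prod_{j\in J}h_{j,i}\le\prod_{j\notin J}h_{j,i}$. On the first part, use the row norm and apply (7) to a party outside $J$. On the second, use the column norm and a party inside $J$. Each of the two squared norms is at most

$$\sum_{i\in G}\min\Big\{\prod_{j\in J}h_{j,i},\ \prod_{j\notin J}h_{j,i}\Big\}.$$

Choose $w\in W\cap W_J$ with $|w|\ge\tau_Q$, and put $\theta=\max_{j\in J}w_j$. Then $w_l\le1-\theta$ for $l\notin J$. Each minimum above is at most

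$$\prod_{j\in J}h_{j,i}^{\theta}\prod_{j\notin J}h_{j,i}^{1-\theta}\le\prod_jh_{j,i}^{w_j}.$$

Now (8) proves (∗) with $t=\tau_Q$. This completes the proof of Proposition 1. ∎

### 5.2 A Matching Estimator

The estimator combines sampling with interference between weakly excited states, as in optical fingerprinting [3].

Let $J$ attain (2). For $v\in[0,1]^m$, put

$$\bar v=\max\Big\{\sum_{j\in J}v_j,\ \sum_{j\notin J}v_j\Big\}=\max_{w'\in W_J}\langle w',v\rangle.$$

The minimax theorem gives

$$\min_{v}\big[\rho(\mathbf 1-v)+\bar v\big]=\max_{w\in W,\ w'\in W_J}\sum_j\min(w_j,w_j')=\tau_Q.$$

The last equality holds because both sets are closed under decreasing coordinates. Fix a minimizing $v$. As in Sec. 3, assume $D\ge p^{-\tau_Q}$.

**The sketch** Partition $\Omega$ into $N=\lceil D/L\rceil\le2D/L$ blocks of at most $L=\lceil p^{-\bar v}\rceil$ elements. Use Lemma 1, independently for each block, to decide which parties keep it. Party $j$ keeps a block with probability at most $p^{1-v_j}$. All parties keep it with probability $\alpha\ge p^{\rho(\mathbf 1-v)+\eta}$.

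Put $t_j=p^{v_j}/2$. Party $j$ records its list of kept blocks and prepares one qubit per element. The qubit is

$$\sqrt{1-t_j}\,|0\rangle+\sqrt{t_j}\,|1\rangle$$

if the element lies in $S_j$ and in a kept block. Otherwise it is $|0\rangle$.

**The estimate** For each element of a block kept by all parties, measure its $m$ qubits with the observable

$$|\mathbf 1_J\rangle\langle\mathbf 1_{J^c}|+|\mathbf 1_{J^c}\rangle\langle\mathbf 1_J|.$$

Let $\kappa^2=\prod_jt_j(1-t_j)$. The outcome has mean $2\kappa$ if the element lies in every set, and mean zero otherwise. Its second moment is at most

$$\prod_{j\in J}t_j+\prod_{j\notin J}t_j=O(\kappa^2L).$$

Given the lists, the outcomes are independent. Their sum over a block, divided by $2\kappa\alpha$, is unbiased for the intersection count of that block. Here the sum is zero unless all parties keep the block. Its second moment is $O(L^2/\alpha)$. The resulting estimate of $s$ has variance

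$$O\big(L/(\alpha D)\big)=O(p^{-\tau_Q-\eta}/D).$$

**Compression** Define the weight of a basis state of party $j$ as its number of kept blocks plus its number of ones. Since $Lp^{v_j}\ge1$, each block contributes mean at most $\frac32pL$ and second moment $O(L^2p^{1+v_j})$. By Chebyshev's inequality, the weight exceeds $4pD$ with probability

$$O(Lp^{v_j-1}/D)=O(p^{-\tau_Q}/D),$$

where we used $\rho(\mathbf 1-v)\ge1-v_j$.

Given its list, each party replaces its pure state by the normalized projection onto weights at most $4pD$. If the projection vanishes, it uses any state in that subspace. The subspace fits in $O(pD\ln(1/p))$ qubits. The squared distance moved is at most twice the conditional overflow probability. Hence the old and new joint states satisfy $E\|\psi-\psi'\|^2=O(p^{-\tau_Q}/D)$.

The squared error of the clipped estimate is represented by an operator $0\preceq A\preceq\mathrm{Id}$, and

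$$\langle\psi'|A|\psi'\rangle\le2\langle\psi|A|\psi\rangle+2\|\psi-\psi'\|^2.$$

So compression preserves the order of the MSE. Choosing $p$ as in Sec. 3.1 completes the proof of Theorem 2. ∎

## 6 From Intersections to Resemblance

We now prove Theorem 3.

**Lower bounds in items 1 and 2** The median of $O(\ln(1/\varepsilon_m))$ independent runs estimates $R$ with MSE at most $2\varepsilon_m^2$. By (3), this gives an estimate of $T$ with MSE at most $2\cdot4^{m+1}\varepsilon_m^2$. Choose $\varepsilon_m$ so that this is smaller than the constant $c$ in Proposition 1. The proposition then forces $k=\Omega(D^{1-1/t})$.

**Upper bounds in items 1 and 2** We use $b$-bit minwise hashing with a fixed list of permutations, following Newman's argument [21]. Let $b=\lceil\log_2(4/\varepsilon)\rceil$. Take a random permutation $\pi$ of $\Omega$ and a random function $g:\Omega\to\{0,1\}^b$. The values $g(\min\pi(S_j))$ all agree with a probability between $R$ and $R+2^{-b}$.

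Apply Hoeffding's inequality and a union bound over the at most $2^{mD}$ inputs. We obtain a fixed list of $N=O(mD/\varepsilon^2)$ pairs $(\pi_r,g_r)$ whose agreement frequency is within $\varepsilon/2$ of $R$ on every input. Party $j$ forms

$$S_j'=\{(r,\ g_r(\min\pi_r(S_j))):r\in[N]\}\subseteq[N]\times\{0,1\}^b.$$

The agreement frequency equals $|\bigcap_jS_j'|/N$, and the new universe has size $O(D)$. It remains to estimate a normalized intersection to constant accuracy. Theorems 1 and 2, with Chebyshev's inequality, give the stated sizes.

**Item 3** A common part gives the parties an arbitrarily long identical random string. They can use it to simulate $O(1/\varepsilon^2)$ random pairs $(\pi,g)$ to any desired precision, so $O(b/\varepsilon^2)$ bits suffice.

Suppose there is no common part. For $Q\ll P$, put $f=dQ/dP$ and $f_j=dQ_j/dP_j$. Relative entropy dominates squared Hellinger distance, so

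$$\mathrm{KL}(Q\|P)-\mathrm{KL}(Q_j\|P_j)=E_P\Big[f\ln\frac f{f_j}\Big]\ge E_P\big(\sqrt f-\sqrt{f_j}\big)^2\ge E_P\mathrm{Var}(\sqrt f\mid\text{symbol }j).$$

On the finite support of $P$, the quadratic form $g\mapsto\sum_jE\,\mathrm{Var}(g\mid\text{symbol }j)$ vanishes only on constants. It is therefore at least a positive multiple of $\mathrm{Var}(g)$. Since $f$ is bounded in terms of $P$,

$$\mathrm{KL}(Q\|P)\le\mathrm{Var}(f)\le4\|f\|_\infty\mathrm{Var}(\sqrt f).$$

Summing over $j$, we find $0<c_P\le1$ such that $\sum_j\mathrm{KL}(Q_j\|P_j)\le(m-c_P)\mathrm{KL}(Q\|P)$ for all $Q$. The vector with all coordinates $1/(m-c_P)$ thus lies in $W$. For $m\ge3$ its coordinates are at most $1/2$, so it also lies in every $W_J$. Hence $\tau_Q>1$, and item 2 applies. ∎

## 7 Conclusion

The constant storage of $b$-bit minwise hashing for three sets depends on randomness that all three parties hold exactly. For any other finite source, a small constant accuracy requires polynomial size, and the hypercontractivity ribbon of the source determines the exponent. Among classical sketches for three sets, coordinated sampling or random projections always attain it. Quantum sketches can lower the exponent, but cannot make it zero.

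**Future work**: One classical case remains open: $m\ge4$, a source that splits into independent groups with no isolated party, and $\rho>m-1$. We expect the exponent to be $\rho$ there, but have proved only the lower bound $m-1$. It would also be interesting to replace correlated seeds by entanglement shared among some of the parties.

## A Review of the Hypercontractivity Ribbon

The following duality is standard [10, 6]. We include the short proof.

**Lemma 6** *If $w\in W$, then for any number of samples and all nonnegative functions $f_j$,*

$$E\prod_jf_j(\omega_j)^{w_j}\le\prod_j(Ef_j)^{w_j},$$

*with the convention $0^0=1$. Conversely, if $w\in[0,1]^m$ satisfies this inequality for one sample, then $w\in W$.*

*Proof.* Let $Q$ be a law on $\ell$ samples. Apply the definition of $W$ to each sample conditioned on the earlier ones. The chain rule and convexity give

$$\sum_jw_j\mathrm{KL}(Q_j\|P_j^{\otimes\ell})\le\mathrm{KL}(Q\|P^{\otimes\ell}).$$

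For positive $f_j$, take $Q$ proportional to $P^{\otimes\ell}\prod_jf_j^{w_j}$. Then

$$\ln E\prod_jf_j^{w_j}=\sum_jw_jE_Q\ln f_j-\mathrm{KL}(Q\|P^{\otimes\ell})\le\sum_jw_j\ln Ef_j,$$

by the Gibbs inequality $E_{Q_j}\ln f_j-\mathrm{KL}(Q_j\|P_j^{\otimes\ell})\le\ln Ef_j$. Nonnegative functions follow by continuity. For the converse, apply the Gibbs inequality to $\prod_j(dQ_j/dP_j)^{w_j}$. ∎

**Independent seeds** Superadditivity of relative entropy gives $W=[0,1]^m$, so $\rho=m$.

**Common and pairwise seeds** For one common uniform bit, a point mass $Q$ gives $\rho=1$. For three parties with one uniform bit per pair, a point mass gives $2|w|\le3$. Finner's inequality [13] states in this case that $E\prod_jg_j\le\prod_j\|g_j\|_2$. Hence $(\frac12,\frac12,\frac12)\in W$ and $\rho=3/2$.

**Noisy seeds** Let each $\omega_j\in\{\pm1\}$ be a copy of a common uniform sign, flipped independently with probability $q<1/2$. Put $\gamma=(1-2q)^2$. The source is connected, since any two symbols have correlation $\gamma>0$. Hölder's inequality and Bonami's inequality [7] give

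$$E\prod_jg_j(\omega_j)\le\prod_j\big\|E[g_j\mid\text{common sign}]\big\|_m\le\prod_j\|g_j\|_{1+(m-1)\gamma}.$$

Hence $\rho\ge m/(1+(m-1)\gamma)$. For the reverse inequality, take $dQ/dP=1+u\sum_j\omega_j$ and let $u\to0$. Then

$$\mathrm{KL}(Q\|P)\sim\tfrac{u^2}2\,m(1+(m-1)\gamma),\qquad \mathrm{KL}(Q_j\|P_j)\sim\tfrac{u^2}2\,(1+(m-1)\gamma)^2.$$

Therefore $\rho=m/(1+(m-1)\gamma)$. For $m=3$, this is at most 2 exactly when $q\le1/4$.
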